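# Learning a Compound Gaussian Prior from One Measurement Vector in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given its scale variable, a compound Gaussian (CG) signal is optimally reconstructed by one Tikhonov solve. We ask whether this oracle can be matched efficiently, without training data, for an arbitrary sensing matrix. The underlying task is the classical nonconvex problem of fitting a linear covariance model. We give a polynomial-time algorithm that learns any $d$-dimensional linear covariance model from a single Gaussian vector, with expected Kullback–Leibler error $d$ times a polylogarithm of the ambient dimension and dynamic range. No identifiability, commutativity or incoherence is assumed, and the rate is optimal in the worst case up to logarithms. Consequently, CG signals whose scale and Gaussian covariance lie in a $d$-parameter linear model are reconstructed at the oracle measurement-domain risk, with leading constant one and an additive cost of $\widetilde O(d)$ noise variances. In the signal domain, the estimator competes with the oracle for the hardest statistically nearby model.

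**Index Terms.** Inverse problems, compound Gaussian prior, linear covariance models, variance components, oracle inequalities.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\odot$ | Hadamard product |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm; Frobenius norm |
| $\lVert v\rVert_M^2$ | $v^TMv$ |
| $\lVert v\rVert_{L^2}$ | $(\mathbb E\lVert v\rVert^2)^{1/2}$ |
| $\mathcal P_{\mathcal B}$ | Euclidean projection onto the convex set $\mathcal B$ |
| $C$ | Absolute constant that may change between lines |

## I. Introduction

Linear inverse problems such as tomography and compressive sensing are often posed with little training data. Lyons, Raj and Cheney [1] address this setting with a CG prior. Their network, DR-CG-Net, estimates a scale variable, learns a Gaussian covariance, and passes both to a Tikhonov solve. It performs well after training on twenty images.

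The theory in [1] shows that the underlying iteration converges to stationary points, and [2] bounds the network's generalization gap. Neither compares the reconstruction with the best possible one. This leaves open how much of a CG prior must come from training, and how much can be extracted efficiently from the measurement itself. We answer this question for linearly parameterized and slowly varying scale fields.

### A. Contributions

In this paper we:

1. Construct an iterative algorithm, dithered compound Gaussian Fisher scoring (D-CG-FS), that learns every linear covariance model from one sample at the parametric rate, up to logarithms (Theorem 1). This gives a proper polynomial-time learner for every sample size (Corollary 2).
2. Prove an oracle inequality with leading constant one for untrained CG reconstruction, valid for every sensing matrix (Theorem 3).
3. Bound the signal-domain risk without an identifiability assumption (Theorem 4), and identify what training can add (Corollary 5).

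To our knowledge, no polynomial-time method was known to attain this rate for general linear covariance models.

## II. Background

After rescaling the noise, the measurement model is
$$y=Ac+\nu,\qquad A\in\mathbb R^{m\times n},\qquad \nu\sim\mathcal N(0,I).$$

### A. Compound Gaussian Prior

A CG signal is $c=z\odot u$, where $u\sim\mathcal N(0,\Sigma_u)$ is independent of the nonnegative scale variable $z$ [1], [3]. Given $z$, the covariances of $c$ and $y$ are
$$\Gamma=\mathrm{Diag}(z)\,\Sigma_u\,\mathrm{Diag}(z),\qquad \Sigma_\Gamma=I+A\Gamma A^T.$$
An oracle that knows $\Gamma$ uses the Tikhonov estimate $c^{\rm or}=\Gamma A^T\Sigma_\Gamma^{-1}y$. Its risks are
$$\mathrm{mmse}(\Gamma)=\mathbb E\|c^{\rm or}-c\|^2,\qquad R(\Gamma)=\mathbb E\|A(c^{\rm or}-c)\|^2=\mathrm{tr}(I-\Sigma_\Gamma^{-1}).$$
No estimator, however trained, does better.

Local image models treat the scale as constant on small neighborhoods [4]. Suppose $z$ is constant on each of $p$ blocks. Suppose also that $\Sigma_u$ lies in a $q$-dimensional space whose members couple each block only to a fixed set of at most $s$ blocks. Let $D_a$ be the coordinate projection onto block $a$. Then $\Gamma$ lies in the span of the matrices $D_aPD_b+D_bPD_a$, where $P$ ranges over that space. This span is known and has dimension at most $pqs$.

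### B. Linear Covariance Models

A linear covariance model states that $\mathrm{Cov}(y)$ lies in a known space $\mathcal L$ of symmetric matrices [5]. Examples include variance components [6] and stationary covariances observed through any linear map [7].

The likelihood can have several local maxima [8]. Anderson [5] obtains efficient estimates when the dimension is fixed and the sample size grows. Zwiernik, Uhler and Richards [9] show that the likelihood is concave on a suitable region when the sample size is a sufficiently large multiple of $m$. For one vector, [10] gives asymptotics for roots of the restricted likelihood equations, and [11] analyzes stationary points of sparse Bayesian learning for Gaussian sensing matrices. Projecting $yy^T$ onto $\mathcal L$ is efficient, but its relative error can grow polynomially with the dynamic range.

The statistical benchmark is understood. Aggregating over an exponentially large net gives error $d$ times a logarithm, for densities [12] and for linear reconstructions [13]. A single Tikhonov parameter can be tuned efficiently [14]. One-sample learning is also known for Ising models with linearly parameterized interactions [15], where the fitting problem is convex.

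We measure error by
$$\Phi(\Sigma\,\|\,\Sigma')=\mathrm{tr}(\Sigma'^{-1}\Sigma)-m-\log\det(\Sigma'^{-1}\Sigma).$$
This is twice the Kullback–Leibler divergence between the centered Gaussians, and it is convex in $\Sigma$.

## III. Iterative Algorithm: D-CG-FS

The inputs are $y\in\mathbb R^m$, a space $\mathcal L$ of dimension at most $d$, and a dynamic-range bound $\kappa\ge1$. We may assume $1\le d\le m^2$. Put $D=d+1$ and $L=\log(8m\kappa)$. Define
$$h=2^{16},\qquad \tau^2=20hL,\qquad \gamma=\frac1{C_3L^8m^4},$$
$$\psi_k=mL\Big(1-\frac{\gamma}{32L}\Big)^k,\qquad \Theta_k=\frac{\psi_k}{32C_1LD}+C_2L^4 .$$
The absolute constants $C_1,C_2,C_3$ are fixed in the Appendix. Let $K$ be the least even integer with $\gamma K\ge128L^2$.

An iterate $\Sigma_k$ determines three objects.

- The space $\mathcal L_k$ is the span of $I$ and $\Sigma_k^{-1/2}\mathcal L\Sigma_k^{-1/2}$. Let $E_1,\dots,E_D$ be a Frobenius-orthonormal basis, padded with zero matrices if necessary.
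- The matrix $P$ projects onto the eigenspaces of $\sum_lE_l^2$ with eigenvalue at most $1$. This sum has trace at most $D$, so $\mathrm{rank}(I-P)\le D$.
- With $G(x)=[PE_1x,\dots,PE_Dx]\in\mathbb R^{m\times D}$, the clipping set is
$$\mathcal B_k=\{x:\ Px=x,\ \|G(x)\|\le\tau\}.$$

The set $\mathcal B_k$ is closed and convex. Since $I\in\mathcal L_k$, its elements have norm at most $\tau\sqrt m$.

**Algorithm 1 (D-CG-FS).** Set $\Sigma_0=\kappa I$. For $k=0,\dots,K-1$:

1. *Whiten.* Set $r_k=\Sigma_k^{-1/2}y$.
2. *Clip.* Draw $\xi_k\sim\mathcal N(0,hI)$ and set $\rho_k=\mathcal P_{\mathcal B_k}(r_k+\xi_k)-\xi_k$.
3. *Score.* Draw $\omega_k\sim\mathcal N(0,I_D)$ and set
$$a_{k,l}=\rho_k^TE_l\rho_k-\mathrm{tr}E_l+\sqrt{\Theta_k/\gamma}\;\omega_{k,l},\qquad S_k=\sum_la_{k,l}E_l.$$
4. *Update.* Let $\bar S_k=S_k$ if $\gamma\|S_k\|_F\le\frac12$, and $\bar S_k=0$ otherwise. Obtain $\Sigma_{k+1}$ by clipping the eigenvalues of $\Sigma_k^{1/2}(I-\gamma\bar S_k)^{-1}\Sigma_k^{1/2}$ to $[1,\kappa]$.

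Draw $k$ uniformly from $\{K/2,\dots,K-1\}$. Output $\widehat\Sigma=\Sigma_k$, $\widehat\rho=\rho_k$ and $\widehat w=\widehat\Sigma^{-1/2}\widehat\rho$.

There are $O(m^4L^{10})$ iterations, each consisting of linear algebra and one semidefinite program of polynomial size. We work in real arithmetic and treat these standard subproblems as solved exactly.

### A. Role of the Noise and Clipping

Let $H$ be the true covariance after whitening. For a fresh sample $r\sim\mathcal N(0,H)$,
$$\mathbb E\langle rr^T-I,\,H-I\rangle=\|H-I\|_F^2,$$
so the score points toward the truth. With only one sample, $\Sigma_k$ depends on $y$. The iteration may then make $r_k$ small in directions where $H$ is large, and stall there.

The noise $\omega_k$ limits the Fisher information that the iterates carry about $y$. Clipping keeps this information bounded when $r_k$ is atypical. The shift $\xi_k$ prevents the clipping itself from hiding the large directions of $H$.

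Several of these ideas have precedents. Adding noise in order to reuse data comes from adaptive data analysis [16]. Alternating noisy estimation with whitening is used for private covariance estimation from many samples [17]. Integration by parts against an algorithm's output appears in score attacks [18]. The update is a relative of mirror Langevin dynamics [19]. The new ingredients are the shifted clipping and the drift bound of Lemma 5.

### B. Convergence of D-CG-FS

**Theorem 1.** *Let $y\sim\mathcal N(0,\Sigma_*)$ with $\Sigma_*\succ0$. Take any $\Sigma_\circ\in\mathcal L$ with $I\preceq\Sigma_\circ\preceq\kappa I$, and put*
$$\varepsilon=\Phi(\Sigma_*\|\Sigma_\circ)+\Phi(\Sigma_\circ\|\Sigma_*),\qquad \mathcal E=\varepsilon+dL^4.$$
*The outputs of Algorithm 1 satisfy:*

*(a) $\mathbb E\,\Phi(\Sigma_\circ\|\widehat\Sigma)\le CL\,\mathcal E$.*

*(b) $\mathbb E\,\|\widehat w-\Sigma_*^{-1}y\|_{\Sigma_\circ}^2\le C\mathcal E$.*

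*(c) On an extended probability space there is $y'\sim\mathcal N(0,\Sigma_\circ)$, independent of $\widehat\Sigma$, with*
$$\mathbb E\|y-y'\|^2_{\Sigma_\circ^{-1}}+\mathbb E\|\widehat\rho-\widehat\Sigma^{-1/2}y'\|^2\le C\mathcal E.$$

When the model is correct, $\Sigma_\circ=\Sigma_*$ and $\varepsilon=0$. Parts (b) and (c) allow the fitted model to be applied to the vector from which it was learned.

**Corollary 2.** *Let $\mathcal S\subseteq\{\Sigma\in\mathcal L:I\preceq\Sigma\preceq\kappa I\}$ be closed and convex. Given $N\ge1$ independent samples from $\mathcal N(0,\Sigma_*)$ with $\Sigma_*\in\mathcal S$, Algorithm 1 followed by one convex program over $\mathcal S$ returns $\check\Sigma\in\mathcal S$ with*
$$\mathbb E\,\Phi(\Sigma_*\|\check\Sigma)\le \frac{Cd\log^5(8Nm\kappa)}{N}.$$

Proofs are in Appendices C and D.

## IV. Reconstruction Without Training

Let $\mathcal M$ be a space of symmetric $n\times n$ matrices of dimension less than $d$. We run Algorithm 1 with $\mathcal L=\mathrm{span}(I,A\mathcal MA^T)$. The matrix $A$ is arbitrary, and $\Gamma_*$ denotes the true covariance of $c$ given $z$.

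### A. Measurement Domain

**Theorem 3.** *Suppose $\Sigma_{\Gamma_*}\preceq\kappa I$, and set $\widehat c=A^\dagger(y-\widehat w)$.*

*1) If $\Gamma_*\in\mathcal M$, then*
$$\mathbb E\|A(\widehat c-c)\|^2\le R(\Gamma_*)+CdL^4.$$

*2) Let $\Sigma_u=I$, and suppose $\max z_i^2\le(1+\delta)\min z_i^2$ on each of $p$ blocks. If $\mathcal M$ consists of the block-constant diagonal matrices, then*
$$\mathbb E\|A(\widehat c-c)\|^2\le(1+C\delta^2)R(\Gamma_*)+CpL^4.$$

The oracle is therefore matched up to a factor $1+o(1)$ whenever $dL^4=o(R(\Gamma_*))$. The bounds hold for each $z$, so they can be averaged over any scale distribution satisfying the hypotheses.

A cost of order $d$ is unavoidable. Take $A=\Sigma_u=I_d$ and independent $z_i$ uniform on $\{1,2\}$. In each coordinate the posterior of $z_i$ is nondegenerate. The Bayes excess risk over the oracle, and the Bayes value of $\Phi$, are then positive constants times $d$.

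### B. Signal Domain

In the signal domain the oracle cannot always be matched. For $A=[I,\ I]$, the data do not reveal which half of $c$ is active. We therefore compare with models that produce nearly the same data.

Let $\mathcal G=\{\Gamma\in\mathcal M:0\preceq\Gamma\preceq bI\}$ and $\kappa=1+b\|A\|^2$. Twice the Bhattacharyya distance between centered Gaussians is
$$\beta(\Sigma,\Sigma')=\log\det\tfrac{\Sigma+\Sigma'}2-\tfrac12\log\det(\Sigma\Sigma').$$
For $\lambda>0$, define
$$\Omega_\lambda=\max_{\Gamma\in\mathcal G}\big[\mathrm{mmse}(\Gamma)-\mathrm{mmse}(\Gamma_*)-\lambda\beta(\Sigma_\Gamma,\Sigma_{\Gamma_*})\big]\ge0 .$$

**Theorem 4.** *Let $\Gamma_*\in\mathcal G$ and $\lambda>0$. Algorithm 1 followed by one convex–concave program gives $\widehat c$ with*
$$\mathbb E\|\widehat c-c\|^2\le\mathrm{mmse}(\Gamma_*)+\Big(\sqrt{\Omega_\lambda}+C\sqrt{(\lambda+b)dL^5}\Big)^2 .$$

Suppose $dL^5=o(n)$ and take $\lambda=b\sqrt{n/(dL^5)}$. Since $\mathrm{mmse}\le bn$, only models with $\beta\le\sqrt{ndL^5}=o(n)$ contribute to $\Omega_\lambda$. The error per coefficient then exceeds the largest oracle error among these models by at most $o(b)$.

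**Corollary 5.** *For every prior on $\Gamma_*\in\mathcal G$,*
$$\mathbb E\,\big\|\mathbb E[c\mid y]-\mathbb E[\Gamma_*\mid y]\,A^T\widehat w\big\|^2\le CbdL^4.$$

For $\Sigma_u=I$, the Bayes estimator is thus close to $\mathbb E[z\odot z\mid y]\odot A^T\widehat w$. The backprojection $A^T\widehat w$ needs no training. Only the low-dimensional gain map depends on the prior.

## V. Conclusion and Future Work

A linear covariance model can be learned from one vector in polynomial time at nearly the parametric rate. For CG priors with simple scale fields, training can therefore improve the measurement-domain risk by at most $\widetilde O(d)$ noise variances, for any sensing matrix.

These results concern a new estimator and do not analyze the trained DR-CG-Net. They are uninformative when the scale field has as many parameters as there are measurements. The constants and iteration count are far from practical. It remains open whether the logarithms can be reduced, and whether a simpler iteration has the same guarantee.

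## VI. Appendix

We use three published facts.

**(F1)** [20], [21]. If $p$ is a positive, locally Lipschitz density on $\mathbb R^m$, then
$$W_2^2(p,\mathcal N(0,I))\le\mathbb E_p\|g+\nabla\log p(g)\|^2.$$

**(F2)** [22]. Let $G$ be an $m\times D$ matrix with centered, jointly Gaussian entries. If $\|\mathbb EGG^T\|\le v$ and $\|\mathbb EG^TG\|\le v$, then
$$\mathbb P(\|G\|\ge t)\le(m+D)e^{-t^2/(2v)}.$$

**(F3)** [23]. The function $\sqrt\beta$ is a metric on positive definite matrices.

### A. Information Bounds

Let $\mathcal F_k$ be generated by $(\xi_i,a_i)_{i<k}$. It determines $\Sigma_k$, the $E_l$, $P$ and $\mathcal B_k$. We suppress $k$ where possible and write
$$g=\Sigma_\circ^{-1/2}y,\qquad B=\Sigma_k^{-1/2}\Sigma_\circ^{1/2},\qquad H=BB^T.$$
Then $r=Bg$, $H-I\in\mathcal L_k$, and the spectrum of $H$ lies in $[1/\kappa,\kappa]$.

Let $U_t$ project onto the eigenspaces of $H$ with eigenvalue greater than $t$. Put $U=U_{32}$ and $F=(I-U)(H-I)$. Define
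$$X_t=\mathbb E\,\mathrm{tr}(U_tH),\qquad Q_k=\mathbb E\,\rho^TUH\rho,$$
$$\Delta_k=\mathbb E\|F\|_F^2+X_{32},\qquad \Phi_k=\mathbb E\,\Phi(\Sigma_\circ\|\Sigma_k).$$

The function $x-1-\log x$ is at least $(x-1)^2/(2\max\{1,x\})$. It is at most $\min\{(x-1)^2,x\}$ for $x\ge\frac12$, and at most $\log\kappa$ on $[1/\kappa,1]$. Summing over the eigenvalues of $H$ gives
$$\Phi_k/(4L)\le\Delta_k\le64\Phi_k.\tag{1}$$

Let $J$ be the Jacobian of $\mathcal P_{\mathcal B_k}$ at $r+\xi$. It exists almost surely and satisfies $\|J\|\le1$ and $J=PJ$.

**Lemma 1.** *Condition on $\mathcal F_k$. If $w$ is centered Gaussian with covariance at most $2hI$, then $\mathbb P(Pw\notin\mathcal B_k)\le m^{-2}$. Also $\mathbb E\|G(\xi)\|^2\le\tau^2$.*

*Proof.* Let $x$ be centered Gaussian with covariance at most $vI$. Then
$$\mathbb E\,G(x)G(x)^T\preceq vP\Big(\sum_lE_l^2\Big)P\preceq vI.$$
Moreover $\mathbb E\|PEx\|^2\le v\|E\|_F^2$ for every $E$, so $\mathbb E\,G(x)^TG(x)\preceq vI$. Apply (F2), noting $m+D\le3m^2$. The first probability is at most $3m^2e^{-5L}\le m^{-2}$. Integrating the tail gives $\mathbb E\|G(\xi)\|^2\le2h(1+\log(3m^2))\le\tau^2$. ∎

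Let $p_k$ be the conditional density of $g$ given $\mathcal F_k$. Define
$$s_k=g+\nabla\log p_k(g),\qquad \mathcal I_k=\mathbb E\|s_k\|^2.$$

**Lemma 2.** *We have $\mathcal I_0=\varepsilon$ and*
$$\mathcal I_{k+1}\le\mathcal I_k+C\gamma L(D+\Delta_k)/\Theta_k.\tag{2}$$

*Proof.* With $M=\mathrm{Cov}(g)$, we have $s_0=(I-M^{-1})g$. Hence $\mathcal I_0=\mathrm{tr}(M-2I+M^{-1})=\varepsilon$.

Let $\mu_i\in\mathbb R^D$ be the noiseless part of $a_i$. For fixed $\mathcal F_i$ and $\xi_i$, it is a bounded Lipschitz function of $g$. Bayes' rule gives
$$p_k(g)\propto p_0(g)\prod_{i<k}\exp\Big(-\frac{\gamma}{2\Theta_i}\|a_i-\mu_i(g)\|^2\Big).$$
Thus $p_k$ is positive and locally Lipschitz, with Gaussian tails. Differentiating,
$$s_{k+1}=s_k+\sqrt{\gamma/\Theta_k}\,(\nabla\mu_k)^T\omega_k.$$
Since $\omega_k$ is independent of $(g,\mathcal F_k,\xi_k)$,
$$\mathcal I_{k+1}-\mathcal I_k=(\gamma/\Theta_k)\,\mathbb E\|\nabla\mu_k\|_F^2.$$
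The chain rule gives $\nabla\mu_k=2G(\rho)^TJB$. Using $H\preceq32I+UH$,
$$\|\nabla\mu_k\|_F^2\le4\|G(\rho)\|^2\big(32D+\mathrm{tr}(UH)\big).$$
Finally, $\|G(\rho)\|\le\tau+\|G(\xi)\|$. By Lemma 1, its second moment given $\mathcal F_k$ is at most $4\tau^2$. ∎

### B. Drift Bounds

Fix $k$ and put $\iota=\sqrt{\mathcal I_k}$. Apply (F1) conditionally on $\mathcal F_k$. This gives a standard Gaussian $g'$, independent of $\mathcal F_k$, with
$$\|g-g'\|_{L^2}\le\iota.\tag{3}$$
We take $\xi=\xi_k$ independent of $(g,g',\mathcal F_k)$.

Write $B=H^{1/2}O$, where $O$ is orthogonal and $\mathcal F_k$-measurable. Replace $g,g',s_k$ by $Og,Og',Os_k$. The properties above are preserved, and now $r=H^{1/2}g$.

The first lemma shows that large eigenvalues of $H$ remain visible in $\rho$.

**Lemma 3.** *For $t\in\{32,h\}$,*
$$\chi_t:=\sqrt{X_t/t}\le2\sqrt{Q}/t+\iota.$$

*Proof.* Let $v=U_tH^{1/2}\rho$, so that $\|v\|_{L^2}\le\sqrt Q$. Since $\mathrm{rank}\,U_t\le\mathrm{tr}(U_tH)/t$, inequality (3) gives
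$$\|U_tg\|_{L^2}\le\chi_t+\iota.\tag{4}$$

Given $(\mathcal F_k,\xi)$, the field $v$ is bounded and Lipschitz in $g$, with divergence $\mathrm{tr}(U_tHJ)$. Integration by parts against $p_k$ yields
$$\mathbb E\,\mathrm{tr}(U_tHJ)=\mathbb E\langle v,g-s_k\rangle\le\sqrt Q\,(\chi_t+2\iota).$$

The Jacobian of $\rho$ in $\xi$ is $J-I$. Gaussian integration by parts in $\xi$ yields
$$\mathbb E\,\mathrm{tr}\big(U_tH(I-J)\big)=-\frac1h\,\mathbb E\langle v,U_tH^{1/2}\xi\rangle\le\sqrt{QX_t/h}\le\sqrt Q\,\chi_t.$$

Adding the two bounds gives $\chi_t^2\le2\alpha(\chi_t+\iota)$, where $\alpha=\sqrt Q/t$. This forces $\chi_t\le2\alpha+\iota$. ∎

Next we compare $\rho$ with a fresh Gaussian vector. Put
$$r'=H^{1/2}(I-U_h)g',\qquad \zeta=\rho-r'.$$

**Lemma 4.** *We have $\mathbb E\|\zeta\|^2\le112\,Q/h+116\,h(\mathcal I_k+D)$.*

*Proof.* Let $w=r'+\xi$. Given $\mathcal F_k$, it is centered Gaussian with covariance at most $2hI$. Set $x_0=Pw$ if $Pw\in\mathcal B_k$, and $x_0=0$ otherwise. We have $\mathbb E\|w\|^4\le3(2hm)^2$ and $\mathrm{rank}(I-P)\le D$. Lemma 1 and Cauchy–Schwarz then give
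$$\mathbb E\|w-x_0\|^2\le2hD+4h\le4hD.\tag{5}$$

Let $x=\rho+\xi=\mathcal P_{\mathcal B_k}(r+\xi)$. Decompose
$$r+\xi-x_0=U_hr+e,\qquad e=H^{1/2}(I-U_h)(g-g')+(w-x_0).$$
By (3) and (5), $\mathbb E\|e\|^2\le2h\iota^2+8hD$.

Because $x_0\in\mathcal B_k$, the projection inequality gives $\|x-x_0\|^2\le\langle U_hr+e,\,x-x_0\rangle$. Therefore
$$\|x-x_0\|^2\le2\big\langle U_hg,\;H^{1/2}U_h(\rho+\xi-x_0)\big\rangle+\|e\|^2.$$

Put $\alpha=\sqrt Q/h$. After multiplication by $H^{1/2}U_h$, the vectors $\rho$, $\xi$ and $x_0$ have $L^2$ norms at most $h\alpha$, $h\chi_h$ and $\sqrt2\,h\chi_h$, respectively. By (4) and Lemma 3, the expected inner product is at most
$$h(\chi_h+\iota)(\alpha+3\chi_h)\le14h(\alpha+\iota)^2\le28h(\alpha^2+\iota^2).$$
Thus $\mathbb E\|x-x_0\|^2\le56Q/h+58h\iota^2+8hD$. Since $\zeta=(x-x_0)-(w-x_0)$, the claim follows from (5). ∎

**Lemma 5.** *We have*
$$\mathbb E\langle\rho\rho^T-I,\,H-I\rangle\ge\tfrac12\Delta_k+\tfrac13Q_k-C(\mathcal I_k+D).$$

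*Proof.* Split $H-I=F+U(H-I)$.

For the first part, independence of $g'$ and $\mathcal F_k$ gives
$$\mathbb E[r'^TFr'-\mathrm{tr}F]=\mathbb E\|F\|_F^2,\qquad \mathbb E\|Fr'\|^2\le32\,\mathbb E\|F\|_F^2.$$
Expand $\rho=r'+\zeta$. Use $F\succeq-I$ and $2|\zeta^TFr'|\le\|Fr'\|^2/64+64\|\zeta\|^2$ to obtain
$$\mathbb E[\rho^TF\rho-\mathrm{tr}F]\ge\tfrac12\mathbb E\|F\|_F^2-65\,\mathbb E\|\zeta\|^2.$$
By Lemma 4 and $h=2^{16}$, the subtracted term is at most $Q/8+C(\mathcal I_k+D)$.

For the second part, Lemma 3 gives $X_{32}\le Q/4+64\mathcal I_k$. Hence
$$\mathbb E\langle\rho\rho^T-I,\,U(H-I)\rangle\ge\tfrac{31}{32}Q-X_{32}\ge\tfrac{15}{32}Q+X_{32}-128\mathcal I_k.$$
Add the two parts and note that $\frac{15}{32}-\frac18>\frac13$. ∎

### C. Theorem 1 Details

**One step.** Clipping the eigenvalues cannot increase $\Phi(\Sigma_\circ\|\cdot)$. Indeed, in the eigenbasis of the matrix being clipped, this function is a constant plus $\sum_i[(\Sigma_\circ)_{ii}/\lambda_i+\log\lambda_i]$. Each summand is unimodal in $\lambda_i$, with minimizer $(\Sigma_\circ)_{ii}\in[1,\kappa]$.

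Since $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$,
$$\Phi_{k+1}-\Phi_k\le-\gamma\,\mathbb E\langle\bar S,H-I\rangle+\gamma^2\,\mathbb E\|S\|_F^2.\tag{6}$$
Because $H-I\in\mathcal L_k$, the quantity $\mathbb E\langle S,H-I\rangle$ equals the left side of Lemma 5.

To bound the remaining terms, note that $\|S\|_F\le Z$, where
$$Z=2\tau^2m+2\|\xi\|^2+\sqrt m+\sqrt{\Theta_k/\gamma}\,\|\omega_k\|.$$
The variable $Z$ is independent of $\mathcal F_k$. If $\Theta_k\ge1$ and $\gamma\le(Lm)^{-2}$, then $\mathbb EZ^4\le C(\Theta_kD/\gamma)^2$. The last term of (6) is therefore at most $C\gamma\Theta_kD$.

Also $\mathbb E\|H-I\|_F\le1+\Delta_k$ and $\|S-\bar S\|_F\le Z(2\gamma Z)^3$. It follows that
$$\mathbb E|\langle S-\bar S,H-I\rangle|\le C\gamma(\Theta_kD)^2(1+\Delta_k)\le\tfrac14(1+\Delta_k),$$
provided $\gamma(\Theta_kD)^2$ is below a small absolute constant. Under these conditions,
$$\Phi_{k+1}\le\Phi_k-\frac\gamma4(\Delta_k+Q_k)+C_1\gamma(\mathcal I_k+\Theta_kD).\tag{7}$$

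Choose $C_1\ge1$ large enough to serve in both (2) and (7), and set $C_2=10^6C_1^2$. Then $\Theta_kD\le CL^4m^2$, so a sufficiently large $C_3$ ensures the conditions on $\gamma$.

**Induction.** Put $\bar I=2\varepsilon+C_2L^4D$. We claim that for all $k\le K$,
$$\mathcal I_k\le\bar I,\qquad \Phi_k\le\psi_k+32C_1L\bar I.\tag{8}$$
This holds at $k=0$, because $\Phi_0\le m\log\kappa$.

Suppose it holds through $k$. By (1), (7) and the definition of $\Theta_k$,
$$\Phi_{k+1}\le\Big(1-\frac\gamma{16L}\Big)(\psi_k+32C_1L\bar I)+\frac{\gamma\psi_k}{32L}+2C_1\gamma\bar I=\psi_{k+1}+32C_1L\bar I.$$
For $i\le k$, (1) and (8) give
$$\frac{D+\Delta_i}{\Theta_i}\le2049\,C_1\Big(LD+\frac{\bar I}{C_2L^3}\Big).$$
Sum (2) over $i\le k$ and use $\gamma K\le130L^2$:
$$\mathcal I_{k+1}\le\varepsilon+3\cdot10^5\,C_1^2\big(L^4D+\bar I/C_2\big)\le\bar I.$$
This proves (8).

**Outputs.** For $k\ge K/2$ we have $\psi_k\le mLe^{-2L}\le1$. Since $\bar I\le C\mathcal E$, part (a) follows from (8).

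Now sum (7) over $K/2\le k<K$ and divide by $\gamma K/2\ge64L^2$. The average of $\Delta_k+Q_k$ over this range is at most $C\mathcal E$. By Lemma 4, so is the average of $\mathbb E\|\zeta\|^2$.

For (c), take $y'=\Sigma_\circ^{1/2}O^Tg'$ at the output index. It is $\mathcal N(0,\Sigma_\circ)$ and independent of $\widehat\Sigma$. We have
$$\|y-y'\|_{\Sigma_\circ^{-1}}=\|g-g'\|,\qquad \rho-\Sigma_k^{-1/2}y'=\zeta-H^{1/2}U_hg'.$$
The last vector $H^{1/2}U_hg'$ has second moment $X_h\le\Delta_k$. Together with (3), this proves (c).

For (b), the formula for $s_0$ gives
$$\|\Sigma_k^{-1/2}\rho-\Sigma_*^{-1}y\|_{\Sigma_\circ}\le\|H^{1/2}\rho-g\|+\|s_0\|.$$
By (4), $\|U(H^{1/2}\rho-g)\|_{L^2}\le\sqrt Q+\chi_{32}+\iota$. The complementary component is
$$(I-U)(H^{1/2}\rho-g)=Fg'+(I-U)H^{1/2}\zeta+(I-U)(g'-g).$$
Each term has second moment at most $C\mathcal E$ on average over the output index. This proves (b). ∎

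### D. Corollary 2 and Theorem 3 Details

*Proof of Corollary 2.* Stack the samples and apply Theorem 1 in dimension $Nm$ with the model $I_N\otimes\mathcal L$. Let $T=I_N\otimes\check\Sigma$ minimize $\Phi(\cdot\|\widehat\Sigma)$ over $I_N\otimes\mathcal S$, and put $T_*=I_N\otimes\Sigma_*$. First-order optimality gives the usual Pythagorean inequality
$$\Phi(T_*\|\widehat\Sigma)-\Phi(T_*\|T)-\Phi(T\|\widehat\Sigma)=\langle\widehat\Sigma^{-1}-T^{-1},\,T_*-T\rangle\ge0.$$
Hence $N\Phi(\Sigma_*\|\check\Sigma)\le\Phi(T_*\|\widehat\Sigma)$, and Theorem 1(a) applies. ∎

*Proof of Theorem 3.* Put $\Sigma_*=\Sigma_{\Gamma_*}$. The conditional mean $Ac^{\rm or}=y-\Sigma_*^{-1}y$ lies in the range of $A$, and $A\widehat c$ is the projection of $y-\widehat w$ onto that range. Orthogonality of conditional expectation gives
$$\mathbb E\|A(\widehat c-c)\|^2\le R(\Gamma_*)+\mathbb E\|\widehat w-\Sigma_*^{-1}y\|^2.$$
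Since $\Sigma_\circ\succeq I$, Theorem 1(b) bounds the last term by $C\mathcal E$. Taking $\Sigma_\circ=\Sigma_*$ proves 1).

For 2), let $\Gamma_\circ$ be the diagonal matrix of blockwise minima of $z_i^2$, and let $\Sigma_\circ=\Sigma_{\Gamma_\circ}$. Then $M=\Sigma_\circ^{-1/2}\Sigma_*\Sigma_\circ^{-1/2}$ satisfies
$$0\preceq M-I\preceq\delta(I-\Sigma_\circ^{-1}).$$
Therefore $\varepsilon=\mathrm{tr}[(M-I)^2M^{-1}]\le\delta\,\mathrm{tr}(M-I)\le\delta^2R(\Gamma_*)$. ∎

### E. Theorem 4 and Corollary 5 Details

*Proof of Theorem 4.* The risk of the linear estimator $Wy$ is
$$\ell(W,\Gamma)=\mathrm{tr}[(I-WA)\Gamma(I-WA)^T]+\|W\|_F^2=\mathrm{mmse}(\Gamma)+\|W\Sigma_\Gamma^{1/2}-Y_\Gamma\|_F^2,$$
where $Y_\Gamma=\Gamma A^T\Sigma_\Gamma^{-1/2}$ satisfies $Y_\Gamma Y_\Gamma^T\preceq\Gamma\preceq bI$. Let $\widehat V$ solve
$$\min_{\|V\|^2\le b}\ \max_{\Gamma\in\mathcal G}\ \Big[\ell(V\widehat\Sigma^{-1/2},\Gamma)-(\lambda+b)\,\Phi(\Sigma_\Gamma\|\widehat\Sigma)\Big],\tag{9}$$
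and set $\widehat c=\widehat V\widehat\rho$. The objective is convex in $V$ and concave in $\Gamma$ on compact convex sets, so the minimum and maximum can be exchanged.

For a given $\Gamma$, write the polar decomposition $\widehat\Sigma^{-1/2}\Sigma_\Gamma^{1/2}=M_\Gamma^{1/2}O_\Gamma$ and choose $V=Y_\Gamma O_\Gamma^T$. Since $(\sqrt x-1)^2\le x-1-\log x$,
$$\ell(V\widehat\Sigma^{-1/2},\Gamma)-\mathrm{mmse}(\Gamma)\le b\|M_\Gamma^{1/2}-I\|_F^2\le b\,\Phi(\Sigma_\Gamma\|\widehat\Sigma).$$

Put $\Sigma_*=\Sigma_{\Gamma_*}$ and $\Phi_*=\Phi(\Sigma_*\|\widehat\Sigma)$. From $\beta\le\Phi/2$ and (F3),
$$\beta(\Sigma_\Gamma,\Sigma_*)\le\Phi(\Sigma_\Gamma\|\widehat\Sigma)+\Phi_*.$$
The value of (9) is therefore at most $\mathrm{mmse}(\Gamma_*)+\Omega_\lambda+\lambda\Phi_*$.

Let $\widehat W=\widehat V\widehat\Sigma^{-1/2}$ and $W_*=\Gamma_*A^T\Sigma_*^{-1}$. Evaluating the objective of (9) at $(\widehat V,\Gamma_*)$ gives
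$$\|(\widehat W-W_*)\Sigma_*^{1/2}\|_F^2\le\Omega_\lambda+(2\lambda+b)\Phi_*.\tag{10}$$

With $y'$ from Theorem 1(c),
$$\widehat c-c^{\rm or}=\widehat V(\widehat\rho-\widehat\Sigma^{-1/2}y')+(\widehat W-W_*)y'+W_*(y'-y).$$
The first and third terms have $L^2$ norm at most $C\sqrt{bdL^4}$. The matrix $\widehat W$ is a function of $\widehat\Sigma$, so it is independent of $y'$. By (10) and Theorem 1(a), the middle term has second moment at most $\Omega_\lambda+C(\lambda+b)dL^5$. The triangle inequality and orthogonality of conditional expectation finish the proof. ∎

*Proof of Corollary 5.* Condition on $y$ and the algorithm's randomness. The vector in the statement is the conditional expectation of $\Gamma_*A^T(\Sigma_{\Gamma_*}^{-1}y-\widehat w)$. For every $v$, we have $\|\Gamma_*A^Tv\|^2\le b\|v\|^2_{\Sigma_{\Gamma_*}}$. Apply Jensen's inequality and then Theorem 1(b) for each $\Gamma_*$. ∎
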